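# Interacting Copies Can Raise the Cavity Clustering Threshold of Random Constraint Satisfaction Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Angelini, Budzynski and Ricci-Tersenghi found that a ferromagnetic coupling between two copies of random hypergraph bicoloring lowers the clustering threshold $\alpha_d$. We show that the same coupling can raise it by a large factor when each hyper-edge of size $k$ is instead required to be balanced, $|\sum_i\sigma_i|\le\kappa\sqrt k$. As in the cavity method, we define $\alpha_d$ by tree reconstruction, on a class of spin-flip invariant replica symmetric solutions in which the copies are not locked together. We determine its leading order rigorously as $k\to\infty$. For a fixed number $y\ge2$ of copies and a fixed coupling $\gamma>0$, the threshold is multiplied by an explicit factor strictly between $1$ and $y$, which tends to $y$ at strong coupling. With a tuned coupling, the factor is asymptotic to $y$ for up to $\sqrt k/\ln^7k$ copies. This moves $\alpha_d$ from order $\ln k/\sqrt k$ to order $1/\ln^6k$, while the satisfiability threshold stays bounded. For other symmetric constraints, two copies gain an arbitrarily large constant factor.

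## I. Introduction

A random constraint satisfaction problem (CSP) imposes $M=\alpha N$ random constraints on $N$ variables. The cavity method predicts that typical solutions split into clusters when $\alpha$ crosses a threshold $\alpha_d$ [1]. This threshold marks the first non-trivial solution of the one-step Replica Symmetry Breaking (1RSB) equations at Parisi parameter $x=1$, or equivalently the onset of reconstruction on a tree [2]. The associated long-range correlations slow down reversible local dynamics [3].

The value of $\alpha_d$ depends on how solutions are weighted, and suitable biases increase it. For hypergraph bicoloring, the bias of [5], which extends that of [4], improves the third term of the large $k$ expansion. Coupling several copies of an instance is a bias that can be applied to any CSP. It favors regions of high local entropy [6, 7], and it helps in planted problems [8, 9].

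Angelini, Budzynski and Ricci-Tersenghi [10] computed the effect of this coupling on $\alpha_d$. For two copies of bicoloring at $k=5$, their numerical solution of the cavity equations gives a *smaller* threshold at every non-zero coupling. They asked how this fits with the local entropy picture, and left larger numbers of copies open.

In this paper we construct examples with the opposite behavior and compute the gain. We keep the random hypergraphs, the coupling and the cavity definition of $\alpha_d$ from [10], and change only the constraint. When hyper-edges must be nearly balanced and $k$ is large, $y$ copies can multiply $\alpha_d$ by a factor close to $y$. This continues until $\alpha_d$ is within a polylogarithmic factor of the satisfiability threshold. The reason is simple. If $y$ nearby copies all satisfy a constraint, a given copy can sit on its boundary only when it is the most unbalanced of them, and this has probability about $1/y$.

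Our main example is a diluted form of the symmetric binary perceptron [11]. For that dense model, the role of the density of nearly violated constraints, and its reduction by a local entropy bias, are discussed in [12, 13]. That intuition is therefore not ours. Our contribution is a sharp reconstruction threshold for the coupled system.

Our upper bound on $\alpha_d$ is the usual frozen variable argument [14]. Our lower bound follows the broad plan of Sly [15] and of Montanari, Restrepo and Tetali [16]: most of the information is lost in a few generations, and the remainder contracts. The theorem of [16] requires binary spins and exponentially small low-degree Fourier weight, and both conditions fail here. We need new estimates for a variable with $2^y$ states, where $y$ may be a power of $k$.

Like the phase diagram of [10], our results concern the cavity equations. We do not prove that these equations describe finite hypergraphs, and we do not analyze algorithms.

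## II. Set-up of the Problem

### A. Definition of the model

Draw $M=\alpha N$ hyper-edges $\partial a$ independently and uniformly among the $k$-subsets of $N$ vertices. Fix a set $A=-A\subset\mathbb R$ that is a finite union of disjoint compact intervals of positive length, and let $\partial A$ be the set of their endpoints. A configuration of spins $\sigma_i=\pm1$ satisfies constraint $a$ when
$$\sum_{i\in\partial a}\sigma_i\in I,\qquad I=\sqrt k\,A .$$
We call the case $A=[-\kappa,\kappa]$ *balanced bicoloring*. Ordinary bicoloring would correspond to $I=[-k+2,k-2]$.

Following [10], we group $y$ copies into super-spins $X=(\sigma^1,\dots,\sigma^y)$ and consider
$$\mu_y(\underline X)\propto\prod_a\mathbb I\Big[\sum_{i\in\partial a}X_i\in I^y\Big]\prod_i\phi(X_i),\qquad \phi(X)\propto e^{\frac{\gamma}{2y}\sum_{s\ne t}\sigma^s\sigma^t}.$$
We take $\gamma\ge0$ and normalize $\phi$ to be a probability. For a law $\eta$ on super-spins, put $\Delta(\eta)=2\eta(\sigma^1\neq\sigma^2)$. We write
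$$\delta=\Delta(\phi),\qquad q=1-\delta=\mathbb E_\phi[\sigma^1\sigma^2].$$
As $\gamma$ goes from $0$ to $\infty$, $\delta$ passes continuously from $1$ to $0$.

### B. Belief Propagation and the Replica Symmetric solution

Consider a vertex with $D$ constraints below it. The Belief Propagation equation is
$$\eta(X)\propto\phi(X)\prod_{a=1}^Dz_a(X),\qquad z_a(X)=Q_a(S+X\in I^y).\tag{1}$$
Under $Q_a$, the $k-1$ children $X_j$ of $a$ are independent, with laws given by their messages $\eta_j$, and $S=\sum_jX_j$. A Replica Symmetric (RS) solution is a law of messages that is preserved by (1) when $D$ is Poisson of mean $\alpha k$ and the incoming messages are i.i.d.

The RS equation may have several solutions, so we must say which ones we use. A message is *admissible* if
$$\eta(X)=\int\nu(dm)\prod_{s=1}^y\frac{1+m\sigma^s}{2}\tag{2}$$
for some symmetric probability $\nu$ on $[-1,1]$. A law of admissible messages is *unlocked* if
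$$\bar\delta:=\mathbb E\,\Delta(\eta)\in[\delta/2,2\delta].$$
Proposition 4 justifies this choice.

### C. The clustering threshold

An RS solution defines a Poisson Galton–Watson hyper-tree, rooted at $o$, whose vertices carry messages satisfying (1). Draw $X_o$ from $\eta_o$. Recursively, given a parent value $X$, draw the children of each constraint $a$ from $Q_a$ conditioned on $S+X\in I^y$.

Let $\eta_o^{(\ell)}$ be the posterior of $X_o$ given this marked tree and the super-spins of generation $\ell$. Its law is obtained by iterating the $x=1$ 1RSB equations $\ell$ times from the high-overlap initial condition of [10]. The solution is *reconstructible* if
$$C_\ell=\mathbb E\,\|\eta_o^{(\ell)}-\eta_o\|_{\rm TV}$$
does not tend to $0$.

We define $\alpha_d(y,\gamma)$ as the infimum of the densities at which some unlocked RS solution is reconstructible. We write $\alpha_d(1)$ for the threshold of a single copy with uniform messages.

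## III. Results

### A. A fixed number of copies

Let $g$ and $\Phi$ be the standard normal density and distribution function. Let $Z_1,\dots,Z_y$ be jointly Gaussian standard variables with pairwise correlation $q$. Define
$$\rho_y(q)=\frac{\sum_{b\in\partial A}g(b)\,\mathbb P(Z_2,\dots,Z_y\in A\mid Z_1=b)}{\mathbb P(Z_1,\dots,Z_y\in A)},\qquad \rho_1=\frac{\sum_{b\in\partial A}g(b)}{\mathbb P(Z_1\in A)} .$$
Thus $\rho_y$ is the density of one copy at the boundary of a constraint, given that all copies satisfy it.

**Theorem 1.** *Fix $A$, $y\ge2$ and $\gamma\ge0$. As $k\to\infty$,*
$$\alpha_d(y,\gamma)=(1+o(1))\frac{\ln k}{\rho_y(q)\sqrt k},\qquad \alpha_d(1)=(1+o(1))\frac{\ln k}{\rho_1\sqrt k}.$$

The ratio of the two thresholds therefore tends to $G_y(\gamma)=\rho_1/\rho_y(q)$.

**Corollary 2.**

*(i) For balanced bicoloring, with any $\kappa>0$, $y\ge2$ and $\gamma>0$,*
$$1<G_y(\gamma)<y,\qquad\text{and}\qquad\lim_{\gamma\to\infty}G_y(\gamma)=y .$$

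*(ii) For every $\gamma>0$ and every $R<\infty$, there is a set $A$ for which $G_2(\gamma)>R$.*

For two copies of balanced bicoloring, $q=\tanh(\gamma/2)$ and
$$G_2(\gamma)=\frac{\mathbb P(|Z_2|\le\kappa\mid |Z_1|\le\kappa)}{\Phi(\kappa e^{-\gamma/2})-\Phi(-\kappa e^{\gamma/2})}.$$
The limit $k\to\infty$ is taken first. At fixed $k$, an infinite coupling makes the copies identical and brings no gain.

### B. A growing number of copies

**Theorem 3.** *Consider balanced bicoloring with fixed $\kappa>0$. Let $y\ge2$ and $\gamma$ depend on $k$ in such a way that, as $k\to\infty$,*
$$\delta\ln y\to0,\qquad \delta=k^{-o(1)},\qquad \frac{y\ln^4k}{\delta^2\sqrt k}\to0 .\tag{3}$$
*Then $\alpha_d(y,\gamma)=(1+o(1))\,y\,\alpha_d(1)$.*

If $\gamma$ is chosen so that $\delta=(\ln k)^{-5/4}$, then (3) holds for all $2\le y\le\sqrt k/\ln^7k$. At the top of this range,
$$\alpha_d(y,\gamma)=(1+o(1))\,\frac{2\Phi(\kappa)-1}{2g(\kappa)}\,\frac1{\ln^6k}.$$

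No re-weighting of the solutions can go further by more than a factor $O(\ln^6k)$. Indeed, as $N\to\infty$, any configuration satisfies a random constraint with probability at most $2\Phi(\kappa)-1+o_k(1)$. This follows from the Berry–Esseen theorem if its absolute magnetization is at most $k^{-1/4}$, and from Chebyshev's inequality otherwise. A first moment bound then gives $\alpha_{\rm sat}=O(1)$.

### C. The choice of the RS solution

We treat both theorems together. In *regime F*, that of Theorem 1, put $\rho_*=\rho_y(q)$. In *regime G*, that of Theorem 3, put $\rho_*=\rho_1/y$. In both cases let $\alpha_*=\ln k/(\rho_*\sqrt k)$.

**Proposition 4.** *In either regime, for large $k$ and all $\alpha\le2\alpha_*$:*

*(i) All iterates of the RS equation from the free initial condition $\eta=\phi$ are unlocked. Unlocked RS solutions exist, and each has $\bar\delta=(1+o(1))\delta$.*

*(ii) Each unlocked solution has a larger Bethe free entropy than any RS solution with $\bar\delta\notin[\delta/2,2\delta]$.*

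We do not need uniqueness. For each fixed $\epsilon\in(0,1)$ and large $k$, we prove that no unlocked solution is reconstructible when $\alpha\le(1-\epsilon)\alpha_*$, and that all of them are when $(1+\epsilon)\alpha_*\le\alpha\le2\alpha_*$.

Appendix A contains the estimates for one constraint. Appendix B proves Proposition 4, Appendix C proves Theorems 1 and 3, and Appendix D proves Corollary 2.

## IV. Discussion and Perspectives

The effect of interacting copies on the clustering threshold depends on the constraint. In both of our regimes, the transition occurs when a spin of one copy is blocked by about $\ln k$ constraints on average. The other copies delay it by making blocking constraints rarer.

This suggests a heuristic way to reconcile [10] with the local entropy picture. In ordinary bicoloring, a blocking constraint has $k-1$ equal spins. At large $k$, a second copy at overlap $q<1$ is then far from violating it, so asking that copy to be a solution removes almost no blocking constraints. In balanced bicoloring, a constraint that is tight in one copy is violated by a nearby copy about half of the time. We expect copies to help whenever closeness to a violation survives a small amount of noise.

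Three questions remain open: whether the coupling can bring $\alpha_d$ to order one, whether the tree results transfer to finite hypergraphs, and whether replicated Simulated Annealing reaches these densities.

## Appendix A: Estimates for a single constraint

Throughout, $k$ is large and $\alpha\le2\alpha_*$. Constants $C,c>0$ depend only on $A$, and also on $y,\gamma$ in regime F. A quantity is *negligible* if it is $O(k^{-p})$ for every $p$. All estimates are uniform in $\alpha$ and in the unlocked law.

The last two conditions of (3) hold in both regimes, so $y\le\sqrt k$. Put
$$d_*=k\alpha_*\asymp y\sqrt k\ln k,\qquad r_0=\lfloor\delta k/25\rfloor,\qquad\lambda_0=\sqrt{\ln k/r_0}.$$
Then
$$d_*\lambda_0^2=o(\delta),\qquad d_*k\lambda_0^4\to0.\tag{4}$$

### 1. Smoothing by independent signs

Let $r$ be an integer with $\ln^6k\le r\le k$, and put $\lambda=\sqrt{\ln k/r}$. Let $B_1,\dots,B_y$ be independent sums of $r$ fair signs. For $t\in\mathbb Z$ and $T\in\mathbb Z^y$, set
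$$p(t)=\mathbb P(t+B_1\in I),\qquad F(T)=\prod_sp(T_s).$$
The following bounds do not grow with $y$.

**Lemma 5.** *For all $T\in\mathbb Z^y$ and $u,v\in\{0,\pm2\}^y$:*

*(a)* $|\sqrt{F(T+u)}-\sqrt{F(T)}|\le C\lambda$, *and hence* $|F(T+u)-F(T)|\le C\lambda$;

*(b)* $|F(T+u+v)-F(T+u)-F(T+v)+F(T)|\le C\lambda^2$;

*(c) if only the first coordinate of $u$ is non-zero, then*
$$\big(\sqrt{F(T+u)}-\sqrt{F(T)}\big)^2\le C\lambda^2F(T)(1-p(T_1))+Ck^{-9}.$$

*Proof.* Let $\pi$ be the law of $B_1$. For $x$ in its support with $|x|\le7\sqrt{r\ln k}$,
$$\frac{\pi(x\pm2)}{\pi(x)}=\frac{r\mp x}{r\pm x+2}=1\mp\frac{2x}r+O(\lambda^2).$$
Hoeffding's inequality gives
$$\mathbb P(|B_1|>6\sqrt{r\ln k})\le2k^{-18}.\tag{5}$$
Sum over the $x$ with $t+x\in I$, or over the complementary set. The first differences of $p$ at $t$, with step $2$, are then at most $C\lambda\min(p(t),1-p(t))+Ck^{-18}$ in absolute value. The centered second difference satisfies the same bound with $\lambda^2$ in place of $\lambda$.

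Put $\tilde p=k^{-10}+(1-2k^{-10})p$. Since $\lambda^2\ge1/k$, the additive errors can be absorbed. The numbers $x_\pm=\tilde p(t\pm2)/\tilde p(t)-1$ satisfy
$$|x_\pm|\le C\lambda(1-\tilde p(t)),\qquad|x_++x_-|\le C\lambda^2(1-\tilde p(t)).$$
The product $\tilde F(T)=\prod_s\tilde p(T_s)$ is within $k^{-9}$ of $F(T)$, so it suffices to treat $\tilde F$. Part (c) follows from $(\sqrt{1+x}-1)^2\le x^2$.

Let $w=-\ln\tilde p\ge1-\tilde p$. Its first and second differences at $t$ are $O(\lambda w(t))$ and $O(\lambda^2w(t))$. Put $\Lambda=\sum_sw(T_s)$, so that $\tilde F=e^{-\Lambda}$. The increments $a_1,a_2$ of $\Lambda$ in the directions $u,v$ are $O(\lambda\Lambda)$, and its mixed difference $a_3$ is $O(\lambda^2\Lambda)$.

The difference of square roots in (a) is therefore at most $C\lambda\Lambda e^{-\Lambda/4}\le C\lambda$. The expression in (b) is
$$e^{-\Lambda}\big|(e^{-a_1}-1)(e^{-a_2}-1)+e^{-a_1-a_2}(e^{-a_3}-1)\big|\le C\lambda^2(\Lambda^2+\Lambda)e^{-\Lambda/2}\le C\lambda^2.\qquad\square$$

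**Lemma 6.** *Let $(X_j,O_j)$ be finitely many independent pairs. Suppose that, given $O_j$, the components of the super-spin $X_j$ are independent with means $m_j^s$, and that $\mathbb E(1-|m_j^s|)=\theta_j$ for every $s$. Suppose also that $\sum_j\theta_j\ge2r$.*

*Then, on an extended probability space, there are a random vector $T$ and an event $\mathcal E$ with negligible complement such that, given $(O_j)_j$, $T$ and $\mathcal E$, the vector $\sum_jX_j-T$ has the law of $(B_1,\dots,B_y)$.*

*Proof.* Given the $O_j$, mark each pair $(j,s)$ independently with probability $1-|m_j^s|$. Let $\sigma_j^s$ be a fair sign if the pair is marked, and the sign of $m_j^s$ otherwise. This produces the correct law.

Let $\mathcal E$ be the event that every copy has at least $r$ marks. Chernoff's bound gives $\mathbb P(\mathcal E^c)\le ye^{-r/4}$. On $\mathcal E$, remove the first $r$ marked signs of each copy, and let $T$ be the sum of what remains. $\square$

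### 2. The boundary density

Consider a constraint whose messages are drawn from an unlocked law. Call it *good* if
$$\Big|\sum_j\Delta(\eta_j)-\bar\delta k\Big|\le\delta k^{3/4}.$$
By Hoeffding's inequality this fails with negligible probability, even after conditioning on one child. We drop the index $a$, and put
$$f_X(t)=Q(S_1=t,\ S_s+\sigma^s\in I\text{ for all }s\ge2).$$

In regime F, let $P=\mathbb P(Z\in A^y)$ and $\chi(b)=g(b)\,\mathbb P(Z_2,\dots,Z_y\in A\mid Z_1=b)$, both at correlation $1-\bar\delta$. In regime G, let $P=2\Phi(\kappa)-1$ and $\chi(\pm\kappa)=g(\kappa)/y$. In both regimes $P\ge c$ and $\chi\asymp1/y$.

**Lemma 7.** *For a good constraint, uniformly in $X,X'$,*
$$z(X)=P+o(1),\qquad|z(X)-z(X')|\le C\lambda_0^2.\tag{6}$$
*Moreover, for $b\in\partial A$ and integers $t\equiv k-1\pmod2$ with $|t-b\sqrt k|\le\ln^4k$,*
$$f_X(t)=(2+o(1))\,\chi(b)/\sqrt k .\tag{7}$$

*Proof.* Let $m_j$ be the mixing variable of $\eta_j$ in (2). Since $\mathbb E(1-|m_j|)\ge\Delta(\eta_j)/2$, Lemma 6 applies with $O_j=m_j$ and $r=r_0$. Use Lemma 5(b) at $T+X'$, with $u=X-X'$ and $v=-X-X'$. Because $z$ is even, the average of this mixed difference is $2z(X')-2z(X)$, up to a negligible error. This proves the second part of (6).

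Put $U=\sum_jm_j$ and $V=\sum_j(1-m_j^2)$. Outside an event of negligible probability, $V=(1+o(1))\bar\delta k$. Given the $m_j$, the $S_s$ are i.i.d. with mean $U$ and variance $V$. Let $g_V$ be the centered normal density of variance $V$, and let $p_V(u)=\int_Ig_V(x-u)\,dx$. The Berry–Esseen theorem gives
$$|Q(S_s+\sigma^s\in I\mid m)-p_V(U)|\le\xi:=C/\sqrt V,\qquad y\xi\to0 .$$

We also use Platonov's local limit bound (see [17]). It states that, for a sum of independent Bernoulli variables with variance $v$, each point probability differs from the matching normal density by at most $C/v$. Since $g_V$ has Lipschitz constant $O(1/V)$,
$$Q(S_1=t\mid m)=2g_V(b\sqrt k-U)+O(\ln^4k/V).$$
By (3), this error is $o(1/(y\sqrt k))$.

*Regime F.* Passing to subsequences, we may assume that $\bar\delta$ converges. The $m_j$ are independent, bounded and symmetric, so $U/\sqrt k$ is asymptotically normal with variance $1-\bar\delta$. The quantities $p_V(U)^y$ and $\sqrt k\,g_V(b\sqrt k-U)p_V(U)^{y-1}$ are bounded continuous functions of $(U/\sqrt k,V/k)$ on the relevant range. Their means are thus $P+o(1)$ and $\chi(b)+o(1)$, as one sees by writing $Z_s=\sqrt{1-\bar\delta}\,N_0+\sqrt{\bar\delta}\,N_s$ with independent standard normals.

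*Regime G.* Condition on the $|m_j|$, which fixes $V$. Then $U$ is a weighted sum of independent fair signs, with variance $V'=k-1-V\sim k$. Its distribution function is within $C/\sqrt k$ of the normal one.

Fix $\epsilon'>0$. As $\delta\ln y\to0$, we have $p_V(u)=1-o(1/y)$ for $|u|\le(\kappa-\epsilon')\sqrt k$, and $p_V(u)=o(1)$ for $|u|\ge(\kappa+\epsilon')\sqrt k$. Letting $\epsilon'\to0$ proves the first part of (6).

For (7), symmetry lets us take $b=\kappa$. Put $K=\kappa\sqrt k$. Up to the errors already bounded, $f_X(t)/2$ lies between the means, at $u=U$, of the two functions
$$g_V(K-u)\,(p_V(u)\pm\xi)_+^{y-1}.$$
Each is a product of two unimodal functions, bounded by $V^{-1/2}$ and by $2$, so its total variation is $O(V^{-1/2})$. Replacing $U$ by a normal variable therefore costs $O((Vk)^{-1/2})=o(1/(y\sqrt k))$. After the substitution $u=K-\sqrt Vx$, we are left with
$$\int g_{V'}(K-\sqrt Vx)\,g(x)\,\big(\Phi(x)-\Phi(x-2K/\sqrt V)\pm\xi\big)_+^{y-1}dx .$$

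Let $x_0=(\ln y/\delta)^{1/4}$, so that $x_0^2/\ln y\to\infty$ and $x_0\sqrt\delta\to0$. The region $|x|>x_0$ contributes $o(1/(y\sqrt k))$. For $|x|\le x_0$, the first factor is $(1+o(1))g(\kappa)/\sqrt k$, and $\Phi(x-2K/\sqrt V)\le e^{-c/\delta}=o(1/y)$. Finally,
$$\int g(x)\big(\Phi(x)+o(1/y)\big)_+^{y-1}dx=\frac{1+o(1)}y .\qquad\square$$

## Appendix B: The Replica Symmetric solution

We prove Proposition 4.

*Admissibility is preserved.* For $\gamma>0$,
$$\phi(X)\propto\int dh\;e^{-yh^2/(2\gamma)+h\sum_s\sigma^s},\tag{8}$$
so $\phi$ is admissible, with $m=\tanh h$. For $\gamma=0$ we set $h=0$. Conditioning on the $m_j$ shows that $z_a$ is an even function and a positive mixture of functions $\prod_s\zeta(\sigma^s)$ with $\zeta\ge0$. These properties are stable under products, so (1) returns an admissible message.

By Jensen's inequality, an admissible message gives mass at least $2^{-y}$ to each of the two constant vectors. For large $k$ there is an integer $t\equiv k-1\pmod 2$ with $|t|<k$ and $t\pm1\in I$. Choosing constant children with sum $t$ shows that
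$$z_a(X)\ge2^{-yk}.\tag{9}$$
In particular, (1) is continuous on admissible messages.

*Part (i).* Draw the incoming messages from an unlocked law. Outside an event of negligible probability, $D\le4d_*$ and all $D$ constraints are good. Then (6) and (4) give
$$\eta(X)=\phi(X)e^{O(d_*\lambda_0^2)}=(1+o(1))\phi(X)\quad\text{for all }X.\tag{10}$$
The new law therefore has $\bar\delta=(1+o(1))\delta$, and it is unlocked. Unlocked laws form a non-empty convex set that is compact in the weak topology. The RS map is continuous on this set, so the Schauder–Tychonoff theorem gives a fixed point.

*Part (ii).* Let $\mu_a$ be the product of $k$ independent messages, conditioned on satisfying the constraint in every copy, and let $\mu_{a,j}$ be its marginals. With $\phi$ normalized, the Bethe free entropy of an RS solution is
$$\mathcal B=-\mathbb E\,{\rm KL}(\eta\|\phi)-\alpha\,\mathbb E\,{\rm KL}(\mu_a\|\otimes_j\mu_{a,j}).$$

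Consider an unlocked solution. The second divergence is at most
$${\rm KL}(\mu_a\|\otimes_j\eta_j)=-\ln\sum_X\eta_k(X)z_a(X),$$
whose mean is $O(1)$ by (6) and (9). The first divergence is $O(d_*\lambda_0^2)$ when (10) holds, and it is always at most $Dyk$. Hence $\mathcal B\ge-o(\delta)$.

For any RS solution with $\bar\delta\notin[\delta/2,2\delta]$, convexity and data processing give
$$\mathcal B\le-{\rm KL}\big({\rm Ber}(\bar\delta/2)\,\|\,{\rm Ber}(\delta/2)\big)\le-\tfrac12\big(\sqrt{\bar\delta}-\sqrt\delta\big)^2\le-\delta/25.\qquad\square$$

## Appendix C: The 1RSB equations at Parisi parameter $x=1$

Fix an unlocked RS solution and $\epsilon\in(0,1)$. A constraint *blocks* its parent if flipping the parent's spin in copy $1$ would violate it. Let $\beta_a(X)$ be the probability of this event, given the parent value $X$.

If $\sigma^1=-1$, blocking means that $S_1-1\in I$ and $S_1+1\notin I$. This selects one value of $S_1$ at each right endpoint of $I$. If $\sigma^1=+1$, it selects one value at each left endpoint. Lemma 7, the symmetry of $A$ and $\bar\delta\sim\delta$ now give, for a good constraint,
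$$\beta_a(X)=(1+o(1))\frac{\rho_*}{\sqrt k}=(1+o(1))\frac{\ln k}{d_*}.\tag{11}$$

### 1. Reconstruction above $\alpha_*$

Let $(1+\epsilon)\alpha_*\le\alpha\le2\alpha_*$. Declare generation $\ell$ frozen. Declare a higher vertex frozen if it is blocked by a constraint whose children are all frozen. By induction, generation $\ell$ determines $\sigma^1$ at every frozen vertex.

Let $u_\ell(i)$ be the maximum, over values of $X_i$, of the probability that $i$ is not frozen by the generation at distance $\ell$ below it. This is a function of the marked subtree of $i$. For some $\beta=(1-o(1))\ln k/d_*$, equation (11) gives
$$u_{\ell+1}(o)\le\prod_a\Big[1-\beta\,\mathbb I[a\text{ good}]\Big(1-\sum_ju_\ell(j)\Big)_+\Big].$$
Averaging over the Poisson number of constraints,
$$\mathbb Eu_{\ell+1}\le\exp\big[-\alpha k\beta\,(1-o(1)-k\,\mathbb Eu_\ell)\big].$$
Since $u_0=0$, induction gives $\mathbb Eu_\ell\le k^{-1-\epsilon/2}$ for every $\ell$. When the root is frozen, its posterior is at distance at least $1/2$ from the even law $\eta_o$. Thus $C_\ell\ge1/4$ for all $\ell$.

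### 2. Non-reconstruction below $\alpha_*$

Let $\alpha\le(1-\epsilon)\alpha_*$. We use the squared Hellinger distance $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. It is jointly convex, subadditive over products, and at least $\|P-P'\|_{\rm TV}^2$.

We first give the observer extra information that decouples the copies. At each vertex, draw $h_i$ from its conditional law given $X_i$ in (8). Let $O_\ell(i)$ consist of the super-spins at distance $\ell$ below $i$, together with the fields $h$ at distances $0,\dots,\ell-1$.

When $X_i\sim\eta_i$, equation (1) shows that the weight of a configuration down to distance $\ell$ is the product of the constraints, of $\phi$ at interior vertices, and of the messages at the boundary. Given $O_\ell(i)$, this weight factorizes over the copies. The components of $X_i$ are therefore conditionally independent, as Lemma 6 requires. For a fixed marked tree, put
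$$\theta_\ell(i)=\mathbb E\big[1-|\mathbb E(\sigma_i^1\mid O_\ell(i))|\big].$$
By exchangeability, every copy gives the same value.

In Steps 1 and 2, $X'$ denotes $X$ with its first component flipped. By conditional independence, $\theta_\ell(o)=\sum_X\int\min\{\mathbb P(X,dO_\ell),\mathbb P(X',dO_\ell)\}$. Let $K_X$ be the law of the observations other than $h_o$, given $X_o=X$. We use the inequalities
$$\min(ab,a'b')\ge\min(a,a')\min(b,b'),\qquad\mathbb E_\phi(1-|\tanh h|)\ge\delta/2 .$$
Whenever $\eta_o\ge\phi/2$, they give
$$\theta_\ell(o)\ge\frac\delta4\Big(1-\max_X\|K_X-K_{X'}\|_{\rm TV}\Big).\tag{12}$$

Call the root *typical* if $\eta_o\ge\phi/2$, $D\le(1-\epsilon/2)d_*$, and all its constraints are good. This has probability $1-o(1)$.

**Step 1: one generation frees a few spins.** For $\ell=1$, the law $K_X$ is the product of the laws $Q_a(\,\cdot\mid S+X\in I^y)$. The two laws associated with $a$, for $X$ and for $X'$, have common mass
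$$\frac{Q_a(S+X\in I^y,\ S+X'\in I^y)}{\max(z_a(X),z_a(X'))}\ge1-\max(\beta_a(X),\beta_a(X')).$$
The common mass of two product laws is at least the product of the common masses. For a typical root, (11) and (12) thus give $\theta_1(o)\ge\frac\delta4k^{-1+\epsilon/2-o(1)}$. Since $\delta=k^{-o(1)}$,
$$(k-1)\,\mathbb E\theta_1\ge k^{\epsilon/3}.\tag{13}$$

**Step 2: two generations free a fraction of order $\delta$.** Take $r=\lceil\ln^6k\rceil$. By (13) and Chernoff's bound, with probability $1-o(1)$ the root is typical and each of its constraints has $\sum_j\theta_1(j)\ge2r$. Fix such a constraint, and apply Lemma 6 under $Q$ with $O_j=O_1(j)$.

Write $O=(O_j)_j$ and $W_X=Q(S+X\in I^y\mid O)$. Given the parent value $X$, the law of $O$ has density $W_X/z(X)$ with respect to its law under $Q$. By joint convexity,
$$\big(\sqrt{W_X}-\sqrt{W_{X'}}\big)^2\le\mathbb E\Big[\big(\sqrt{F(T+X)}-\sqrt{F(T+X')}\big)^2\mathbb I_{\mathcal E}\,\Big|\,O\Big]+Q(\mathcal E^c\mid O).\tag{14}$$

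To apply Lemma 5(c), let $B'$ be an independent copy of $B_1$. Then
$$\mathbb E\big[F(T+X)(1-p(T_1+\sigma^1))\mathbb I_{\mathcal E}\big]=Q(\mathcal E,\ S+X\in I^y,\ T_1+\sigma^1+B'\notin I).$$
By (5), apart from a set of probability $4k^{-18}$, this event places $S_1$ within $C\ln^{7/2}k$ of an endpoint of $I$. By (7), its probability is at most $C\ln^{7/2}k/(y\sqrt k)$.

Normalizing two vectors of $L^2$ multiplies their distance by at most $2$ divided by the norm of the first. Here $z(X)\ge c$ and $\lambda^2\le\ln^{-5}k$. The squared Hellinger distance contributed by the constraint is therefore at most
$$\frac4{z(X)}\,\mathbb E\big(\sqrt{W_X}-\sqrt{W_{X'}}\big)^2\le\frac{C}{y\sqrt k\,\ln^{3/2}k}.$$
Summing over at most $d_*$ constraints gives $H^2(K_X,K_{X'})\le C\ln^{-1/2}k$. By (12),
$$\mathbb E\theta_2\ge\delta/5.\tag{15}$$

**Step 3: the remaining information contracts.** From now on $X,X'$ are arbitrary. For $\ell\ge2$, let $Y_i$ be the super-spins at distance $\ell$ below $i$. Let $\varepsilon_\ell(i)$ be the largest value of $H^2$ between the laws of $Y_i$ given two values of $X_i$.

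For $X_i\sim\eta_i$, the mean of $H^2$ between posterior and prior equals $H^2$ between the joint law of $(X_i,Y_i)$ and the product of its marginals. By convexity this is at most $\varepsilon_\ell(i)$. Hence, for a fixed marked tree,
$$\mathbb E\,\|\eta_i^{(\ell)}-\eta_i\|_{\rm TV}^2\le\varepsilon_\ell(i).\tag{16}$$

Fix a constraint below the root. Put $Y=(Y_j)_j$ and $\Sigma=\sum_j\varepsilon_\ell(j)$. Let $H_a^2$ be the squared Hellinger distance between the laws of $Y$ given the parent values $X$ and $X'$. Both laws are mixtures of products over the children, so convexity and subadditivity always give
$$H_a^2\le\Sigma.\tag{17}$$

Call the constraint *regular* if it is good and $\sum_j\theta_2(j)\ge\delta k/10$. By (15), this fails with negligible probability, even given the marked subtree of one child. We claim that a regular constraint satisfies
$$H_a^2\le C\lambda_0^4\,\Sigma.\tag{18}$$

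We work under $Q$, and now write $W_X=Q(S+X\in I^y\mid Y)$. By the Markov property, adding $Y_j$ to $O_2(j)$ does not change the posterior of $X_j$. Lemma 6 therefore applies with $O_j=(O_2(j),Y_j)$ and $r=r_0$. It still applies if one child is omitted.

Reveal the $Y_j$ one at a time. The $j$-th martingale increment of $W_X$ is
$$\sum_x\big(\eta_j^{(\ell)}(x)-\eta_j(x)\big)\Gamma_{j,X}(x),\qquad\Gamma_{j,X}(x)=Q\Big(X+x+\sum_{i\ne j}X_i\in I^y\,\Big|\,Y_1,\dots,Y_{j-1}\Big).$$
Apply Lemma 6 without child $j$, and let $e_j=Q(\mathcal E^c\mid Y_1,\dots,Y_{j-1})$. This variable lies in $[0,1]$ and has negligible mean. Lemma 5(a,b) bounds the oscillations in $x$:
$${\rm osc}\,\Gamma_{j,X}\le C\lambda_0+e_j,\qquad{\rm osc}\,(\Gamma_{j,X}-\Gamma_{j,X'})\le C\lambda_0^2+2e_j .$$
Each increment is at most the corresponding oscillation times $\|\eta_j^{(\ell)}-\eta_j\|_{\rm TV}$. This last factor is at most $1$ and is independent of the past. Using (16), we obtain
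$${\rm Var}\,W_X\le C\lambda_0^2\Sigma,\qquad{\rm Var}(W_X-W_{X'})\le C\lambda_0^4\Sigma,\qquad\mathbb E(W_X-z(X))^4\le C\lambda_0^4(\Sigma^2+\Sigma).\tag{19}$$
The last bound uses Rosenthal's inequality for martingale increments $M_j$ [18]:
$$\mathbb E\Big(\sum_jM_j\Big)^4\le C\,\mathbb E\Big(\sum_j\mathbb E[M_j^2\mid\text{past}]\Big)^2+C\sum_j\mathbb EM_j^4 .$$

Put $L=W_X/z(X)$ and $L'=W_{X'}/z(X')$, so that $H_a^2=\mathbb E(\sqrt L-\sqrt{L'})^2$. Both variables have mean $1$. By (6) and (19), $\mathbb E(L-L')^2\le C\lambda_0^4\Sigma$. Where $\max(L,L')\ge1/2$ we have $(\sqrt L-\sqrt{L'})^2\le2(L-L')^2$, which gives the required bound on that event. It remains to treat $\mathcal R=\{L<1/2,\ L'<1/2\}$.

- If $\Sigma\le1$, the contribution of $\mathcal R$ is at most $Q(\mathcal R)\le16\,\mathbb E(L-1)^4\le C\lambda_0^4\Sigma$.
- If $\Sigma>1$, use (14) with $Y$ in place of $O$, together with Lemma 5(a) and (6). These give $(\sqrt L-\sqrt{L'})^2\le C\lambda_0^2+C\,Q(\mathcal E^c\mid Y)$. Chebyshev's inequality gives $Q(\mathcal R)\le C\lambda_0^2\Sigma$. The contribution of $\mathcal R$ is at most $C\lambda_0^4\Sigma$ plus a negligible term, which is absorbed because $\Sigma>1$.

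This proves (18). Combining (17), (18) and subadditivity,
$$\varepsilon_{\ell+1}(o)\le\sum_a\big(C\lambda_0^4+\mathbb I[a\text{ not regular}]\big)\sum_j\varepsilon_\ell(j).$$
Take expectations, conditioning in each term on the subtree of $j$. By (4), for large $k$ and every $\ell\ge2$,
$$\mathbb E\varepsilon_{\ell+1}\le Cd_*k\lambda_0^4\,\mathbb E\varepsilon_\ell\le\tfrac12\,\mathbb E\varepsilon_\ell .$$
Equation (16) then gives $C_\ell\to0$.

Together with Section C.1 and Proposition 4(i), this proves $\alpha_d(y,\gamma)\sim\alpha_*$ in both regimes. For the single-copy statement, take $y=2$, $\gamma=0$ and uniform messages. The two copies are then independent given the tree, so reconstruction of the pair is equivalent to reconstruction of one copy. Moreover $\rho_2(0)=\rho_1$. Theorems 1 and 3 follow. $\square$

## Appendix D: The gain factor

We prove Corollary 2. For $\gamma>0$, equation (8) gives $q=\mathbb E\tanh^2h\in(0,1)$. Put $\psi(x)=\mathbb P(Z_2,\dots,Z_y\in A\mid Z_1=x)$.

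*Part (i).* For $A=[-\kappa,\kappa]$, the function $\psi$ is even, log-concave and analytic, and it vanishes at infinity. It is therefore strictly decreasing on $[0,\infty)$, and
$$\rho_y(q)=\frac{2g(\kappa)\psi(\kappa)}{\int_{-\kappa}^\kappa g\psi}<\rho_1 .$$

For the upper bound on $G_y$, let $P_y(\kappa)=\mathbb P(\max_s|Z_s|\le\kappa)$, so that $y\rho_y=P_y'(\kappa)/P_y(\kappa)$. We use the S-inequality [19]: if a closed symmetric convex set and a symmetric strip have equal standard Gaussian measure, then after dilation by any $t\ge1$ the convex set has at least the measure of the strip.

Choose $\kappa'<\kappa$ with $P_1(\kappa')=P_y(\kappa)$. Then $P_y(t\kappa)\ge P_1(t\kappa')$ for $t\ge1$. Differentiating at $t=1$,
$$\kappa\,y\rho_y\ge\frac{\kappa'P_1'(\kappa')}{P_1(\kappa')}=\Big(\int_0^1e^{\kappa'^2(1-x^2)/2}dx\Big)^{-1}>\Big(\int_0^1e^{\kappa^2(1-x^2)/2}dx\Big)^{-1}=\kappa\rho_1 .$$

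As $\gamma\to\infty$, we have $q\to1$ and $P_y(\kappa)\to P_1(\kappa)$. Given $Z_1=\kappa$, the vector $((Z_s-\kappa)/\sqrt{1-q})_{s\ge2}$ converges in law to $(N_s-N_1)_{s\ge2}$, with independent standard normals $N_s$. Hence $\psi(\kappa)\to\mathbb P(N_1=\max_sN_s)=1/y$, and $G_y\to y$.

*Part (ii).* Take $y=2$ and $b>1$. Let $A=[-1,1]\cup A'\cup(-A')$, where $A'\subset[b,b+1]$ consists of $J$ disjoint closed intervals of total length $1/J$. Then
$$\frac1{G_2}=\frac{\sum_{x\in\partial A}g(x)\psi(x)}{\sum_{x\in\partial A}g(x)}\cdot\frac1{\mathbb P(Z_2\in A\mid Z_1\in A)}.$$
As $J\to\infty$, the endpoints $\pm1$ have vanishing weight in these sums, while the measure of $A'$ tends to zero. Therefore
$$\limsup_{J\to\infty}\frac1{G_2}\le\frac{\mathbb P(|Z_2|\le1\mid Z_1=b)}{\mathbb P(|Z_2|\le1\mid|Z_1|\le1)} .$$
Since $q>0$, the right-hand side tends to $0$ as $b\to\infty$. It suffices to choose $b$ large, and then $J$ large. $\square$
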